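# Fair Revenue Distribution in Data Markets with Complementary Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data market that divides revenue by Shapley shares can steer its sellers' earnings through the datasets it allocates. Joseph, Song and Chaudhury used this freedom to meet a compensation threshold for every seller. They obtained a logarithmic approximation for submodular accuracies, and named datasets that differ by features as the main open case.

We treat this case under a structural assumption. For each task, the $m$ sellers fall into $k$ known feature groups, and accuracy is monotone and submodular within each group. Across groups it is *complementary*, meaning that a group's contribution grows with the other data. More generally it may be *regular*, which includes Gaussian regression with arbitrarily correlated features.

Suppose that the thresholds are feasible and that the positive ones lie within a factor $\Delta$ of each other. We give a randomized algorithm that keeps 99% of the unconstrained revenue and meets every threshold, in expectation, within a factor $O(k\log m\log(m\Delta))$ for complementary accuracies. For regular accuracies the factor is $O(k2^k\log m\log(m\Delta))$, and the running time is also polynomial in $2^k$. When $k\ge2$ and $k,\log_2\Delta\le m^{0.01}$, the first factor is optimal up to a constant and the second up to $O(k)$. This holds among all algorithms making at most $\exp(m^{0.05})$ queries, even if they can query exact Shapley shares.

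## CCS CONCEPTS

• **Theory of computation → Algorithmic game theory**.

## KEYWORDS

Data marketplace; fairness; Shapley share; complements; query complexity

## 1 INTRODUCTION

A data marketplace answers prediction tasks with its sellers' datasets, charges for the resulting accuracy, and credits the revenue to the datasets it used [1]. Joseph, Song and Chaudhury [10] observed that the choice of datasets can change the sellers' Shapley shares drastically. Their problem, Fair-Revenue-Max, asks for the largest revenue subject to a compensation threshold for each seller. For submodular accuracies they gave an $\tilde O(\log m)$ bi-criteria approximation, where the tilde hides a logarithm of the largest price.

Submodularity says that all datasets are substitutes. This fails when sellers hold different *features*, since one feature may be useless without another. Extending the guarantee to such markets is the main question left by [10]. A second question there is whether an oracle for Shapley shares allows better guarantees.

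Complements change how a seller can be helped. Suppose that a task has accuracy 1 given one particular seller's labels and any one of $m-1$ interchangeable feature sets, and accuracy 0 otherwise. With substitutes, the market favors a group of sellers by allocating that group alone. Here this earns the feature sellers nothing. Allocating all the data earns them $1/m$ in total. Allocating the labels and *one* random feature set earns them $1/2$. So the market must supply a group's partners while rationing the group it wants to pay.

We show that such rationing is an asymptotically optimal strategy for a broad class of markets, and we determine what it costs.

### 1.1 Our Contributions

**Fair Revenue Compensation with Features.** Let $N$ be the set of $m$ sellers. Each buyer $i\in[n]$ has a monotone accuracy $a_i:2^N\to\mathbb R_{\ge0}$ with $a_i(\emptyset)=0$. We absorb her price per unit of accuracy into $a_i$. Let $\varphi^i_j(S)$ be seller $j$'s Shapley share in the game $a_i$ restricted to $S$, with $\varphi^i_j(S)=0$ for $j\notin S$.

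An allocation $\mathbf x$ gives each buyer a lottery over sets $S$. Its revenue is $\sum_{i,S}x_{iS}a_i(S)$, and seller $j$ receives

$$\mathrm{pay}_j(\mathbf x)=\sum_{i,S}x_{iS}\,\varphi^i_j(S).$$

Thresholds $\tau\ge0$ are *feasible* if some allocation has $\mathrm{pay}_j\ge\tau_j$ for all $j$. Let $\Delta$ bound the ratio of any two positive thresholds. Let $R^*=\sum_i a_i(N)$ be the unconstrained optimal revenue.

Each accuracy $a$ comes with a known partition $N_1,\dots,N_k$ of the sellers into feature groups. The partition may differ between buyers, and groups may be empty. Write $N_Q=\bigcup_{r\in Q}N_r$, and let

$$c_r(S)=a(S)-a(S\setminus N_r)$$

be the contribution of feature $r$ to $S$. For a family $\mathcal Q$ of subsets of $[k]$, consider two conditions.

- **(R1)** For every $r$ and every $T\subseteq N\setminus N_r$, the function $U\mapsto a(T\cup U)$ is submodular on $N_r$.
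- **(R2)** For every $r$ and all $S\subseteq S'$, we have $c_r(S)\le\sum_{Q\in\mathcal Q:\,r\in Q}c_r(S'\cap N_Q)$.

We call $a$ **complementary** if these hold with $\mathcal Q=\{[k]\}$. In that case (R2) says that each $c_r$ is monotone. We call $a$ **regular** if they hold with $\mathcal Q=2^{[k]}$. Then features may help or replace one another, provided a contribution is bounded by what it attains when the other groups are taken whole or not at all.

Complementary accuracies are regular. For a fixed partition, both classes are closed under sums. For $k=1$, both are the submodular class of [10]. Section 2 shows that Leontief and Cobb–Douglas accuracies are complementary, and that Gaussian regression and prediction from overlapping tables are regular. Section 5 shows that neither condition can simply be dropped.

**Computational Results.** A *value query* returns $a_i(S)$. A *Shapley query* returns the exact vector $\varphi^i(S)$. Let $K=\sum_{Q\in\mathcal Q}|Q|$, which is $k$ in the complementary case and $k2^{k-1}$ in the regular case. Let $H_m$ be the $m$-th harmonic number.

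**Theorem 1.** *Suppose that all accuracies are complementary, or all are regular, and that $\tau$ is feasible. Let $\eta=KH_m(1+\ln(m\Delta))$ and $\varepsilon,\beta\in(0,1)$. A randomized algorithm using only value queries returns, with probability at least $1-\beta$, an allocation with revenue at least $(1-\varepsilon)R^*$ and*

$$\mathrm{pay}_j\ge\frac{\varepsilon\,\tau_j}{4\eta}\qquad\text{for all }j.$$

*Its running time is polynomial in $n$, $m$, $K$, $\log(1/\beta)$ and the bit length of the numbers involved.*

An algorithm *achieves factor* $\eta$ on a class if, on every feasible instance of the class, it returns an allocation with $\mathrm{pay}_j\ge\tau_j/\eta$ for all $j$, with probability at least $2/3$. This definition requires nothing of the revenue.

**Theorem 2.** *Let $m$ be sufficiently large, $2\le k\le m^{0.01}$ and $0\le\log_2\Delta\le m^{0.01}$. Consider a randomized algorithm that makes at most $\exp(m^{0.05})$ value and Shapley queries and achieves factor $\eta$ on single-buyer instances with these parameters.*

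1. *On complementary accuracies, $\eta=\Omega(k\log m\log(m\Delta))$.*
2. *On regular accuracies, $\eta=\Omega(2^k\log m\log(m\Delta))$.*

In this range, when the positive thresholds are equal, the optimal factor for complementary features is therefore $\Theta(k\log^2m)$. Exact Shapley queries do not improve it.

Our last result identifies the tasks that force the second logarithm. Let $v:2^{[k]}\to\mathbb R_{\ge0}$ be monotone with $v(\emptyset)=0$. It gives the value of knowing each set of features. Let $V$ be its multilinear extension. A *$v$-accuracy* is a sum of terms

$$V\big(g_1(S\cap N_1),\dots,g_k(S\cap N_k)\big),\tag{1}$$

where each $g_r$ is monotone and submodular, takes values in $[0,1]$, and has $g_r(\emptyset)=0$. One may read $g_r$ as the probability of recovering feature $r$. Call feature $r$ *dependent* if $v(\{r\})=0$ but $v(Q\cup\{r\})>v(Q)$ for some $Q$.

**Theorem 3.** *Fix $k$ and $v$, and consider $v$-accuracies with value queries. Constants may depend on $v$.*

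1. *If no feature is dependent, the guarantee of Theorem 1 holds with $\eta=O(1+\log(m\Delta))$.*
2. *If some feature is dependent, then for large $m$ and $\log_2\Delta\le m^{0.01}$, the best factor achievable with $\exp(m^{0.05})$ queries is $\Theta(\log m\log(m\Delta))$.*

### 1.2 Related Work

The problem is due to [10]. Bhaskara et al. [6] earlier gave a logarithmic approximation for data exchange with submodular utilities and cross-monotone shares. Both papers use the Plotkin–Shmoys–Tardos framework [15] to reduce their problem to maximizing a weighted sum of shares. We keep this reduction, and the idea of grouping sellers by weight. Cross-monotonicity fails in our setting, so the maximization needs a different argument. We claim no novelty for $k=1$.

Markets for features appear in [1, 14], and Shapley shares for assembled tables in [12]. Kulkarni, Shahkar and Mehta [11] study equilibrium prices for Leontief data. Akrami and Chaudhury [2] prove that fair and stable exchange is PPAD-hard for supermodular utilities. In our problem purely supermodular accuracies are easy, since allocating everything maximizes every share. The difficulty comes from having substitutes and complements together. Sun and Yang [17] study such a pattern with two groups in a different market model.

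Our analysis uses Owen's integral formula [13] and the Hart–Mas-Colell potential [8]. Harmonic sums like that of Lemma 5 occur in cost sharing [16] and item pricing [4]. Hiding a random set of low value inside a truncated function is a standard source of oracle lower bounds [5, 18].

## 2 PRELIMINARIES

We drop the buyer's index when one accuracy is in view. Let $S_t$ contain each element of $S$ independently with probability $t$. The formulas of [8, 13] read

$$\varphi_j(S)=\int_0^1\mathbb E\big[a(S_t)-a(S_t-j)\big]\frac{dt}{t}=P(S)-P(S-j),\qquad P(S)=\int_0^1\mathbb E\,a(S_t)\frac{dt}{t}.\tag{2}$$

The *potential* $P(S)$ is a nonnegative combination of values of $a$, with total coefficient $H_{|S|}$ on the nonempty sets. The function $P$ is uniquely determined by $P(\emptyset)=0$ and

$$a(S)=\sum_{j\in S}\big(P(S)-P(S-j)\big).\tag{3}$$

Shares are linear in $a$, and nonnegative when $a$ is monotone. We also use the inequality $\mathbb E\,g(S_t)\ge t\,g(S)$, valid for submodular $g$ with $g(\emptyset)=0$ [7].

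**Proposition 4.**

(a) *Every $v$-accuracy is regular. It is complementary if $v$ is supermodular.*

(b) *Let $(Y,Z_1,\dots,Z_k)$ be jointly Gaussian. Suppose each seller in $N_r$ reports $Z_r$ plus independent Gaussian noise of positive variance. Then the reduction in the variance of $Y$ is regular.*

(c) *Let $\Psi:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$ be nondecreasing, concave in each coordinate separately, and zero whenever a coordinate is zero. Let each $g_r$ be monotone and submodular on $N_r$, with $g_r(\emptyset)=0$. Then $\Psi(g_1,\dots,g_k)$ is complementary.*

*Proof.* (a) It suffices to treat one term (1). Since $V$ is affine and nondecreasing in each coordinate, (R1) holds. Also $c_r=g_r\cdot\partial_rV$, and $\partial_rV$ is multilinear in the other coordinates. Its maximum over the box $\prod_{q\ne r}[0,g_q(S'\cap N_q)]$ is attained at a vertex, which corresponds to a set $S'\cap N_Q$ with $r\in Q$. This gives (R2). If $v$ is supermodular, then $\partial_rV$ is nondecreasing, and $Q=[k]$ works.

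(b) Let $x_r$ be the total precision of the selected reports on $Z_r$. Let $C$ and $W$ be the covariance of $(Y,Z_r)$ and the variance of $Z_r$, both conditional on the other groups' reports. Then

$$c_r=\frac{x_rC^2}{1+x_rW}.$$

This is concave and nondecreasing in $x_r$, which gives (R1).

Now vary a single precision $x_q$, with $q\ne r$. Conditioning on group $q$ subtracts from the covariance matrix a fixed rank-one matrix times $\theta=x_q/(1+x_qW_q)$. Here $W_q$ is the variance of $Z_q$ given the groups other than $q$ and $r$. Thus $C$ and $W$ are affine in $\theta$. A square divided by a positive affine function is convex, so $c_r$ is convex in $\theta$. As $\theta$ increases with $x_q$, the maximum over an interval of precisions is at an endpoint. Moving each $x_q$ in turn to $0$ or to its value at $S'$, and then raising $x_r$, gives (R2).

(c) A nondecreasing concave function of a monotone submodular function is submodular. Moreover $c_r=a$ is monotone. ∎

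Part (a) covers markets for tables. Suppose each seller has a table with one of $k$ schemas, whose rows cover an arbitrary part of a population. For each individual, the buyer makes the Bayes prediction from the columns available for that individual. Let $v(Q)$ be the reduction in Bayes risk from the schemas in $Q$, and let $g_r$ indicate that a selected table of schema $r$ has the individual's row. Summing (1) over individuals gives the accuracy. The joint distribution and the loss are arbitrary.

## 3 THE APPROXIMATION ALGORITHM

We first show that one difference of potentials controls what a set of sellers can earn, from both sides. Let $U[s]$ denote a uniformly random $s$-element subset of $U$.

**Lemma 5 (Rationing).** *For any accuracy and any disjoint sets $U$ and $B$,*

$$P(U\cup B)-P(B)=\sum_{s=1}^{|U|}\frac1s\,\mathbb E\sum_{j\in U[s]}\varphi_j(U[s]\cup B).$$

*Proof.* Add the members of $U$ to $B$ in random order. By (2), the $s$-th step raises $P$ by the newcomer's share. The first $s$ arrivals form a copy of $U[s]$, and given this set the newcomer is uniform in it. ∎

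**Lemma 6 (Ceiling).** *Suppose that (R1) and (R2) hold and $U\subseteq N_r$. For every $S$,*

$$\sum_{j\in U}\varphi_j(S)\le\sum_{Q\in\mathcal Q:\,r\in Q}\big(P(U\cup N_{Q-r})-P(N_{Q-r})\big).$$

*Proof.* Fix $t$. Let $X$ contain each seller independently with probability $t$, and put $T=X\cap S$. Obtain $T'$ and $X'$ from $T$ and $X$ by deleting $N_r\setminus U$. Two uses of (R1) give

$$\sum_{j\in U}\big(a(T)-a(T-j)\big)\le a(T)-a(T\setminus U)\le c_r(T').$$

Since $T'\subseteq X'$, condition (R2) bounds the right side by

$$\sum_{Q\in\mathcal Q:\,r\in Q}\Big(a\big(X\cap(U\cup N_{Q-r})\big)-a\big(X\cap N_{Q-r}\big)\Big).$$

Take expectations and integrate against $dt/t$. ∎

Let $A$ be a nonempty set of sellers with positive thresholds, and let $w\in\mathbb R^A_{\ge0}$. Number $A$ so that $w_1\ge w_2\ge\cdots$, and let $A_\ell$ consist of its first $\ell$ members. A *candidate* for a buyer is a lottery

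$$(A_\ell\cap N_r)[s]\ \cup\ N_{Q-r},\qquad r\in Q\in\mathcal Q,\quad 1\le s\le|A_\ell\cap N_r|,$$

formed with her own partition. She has at most $Km^2$ candidates. Let $M_i$ be the largest expected value of $\sum_{j\in A}w_j\varphi^i_j$ over the candidates of buyer $i$.

**Lemma 7.** *If $\tau$ is feasible, then $\sum_iM_i\ge\sum_{j\in A}w_j\tau_j/\eta$.*

*Proof.* Fix $\ell$ and a buyer $i$. Every seller in $A_\ell$ has weight at least $w_\ell$, and shares are nonnegative. Lemma 5 therefore gives

$$w_\ell\big(P((A_\ell\cap N_r)\cup N_{Q-r})-P(N_{Q-r})\big)\le H_mM_i$$

for each of the $K$ pairs $(r,Q)$. By Lemma 6, $w_\ell\sum_{j\in A_\ell}\varphi^i_j(S)\le KH_mM_i$ for all $S$. Averaging over a feasible allocation and summing over buyers yields

$$w_\ell\,\tau(A_\ell)\le KH_m\sum_iM_i.\tag{4}$$

Multiply by $\tau_\ell/\tau(A_\ell)$ and sum over $\ell$. The claim follows because

$$\sum_\ell\frac{\tau_\ell}{\tau(A_\ell)}\le1+\ln\frac{\tau(A)}{\tau_1}\le1+\ln(m\Delta).\qquad∎$$

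Shares must be estimated by sampling, and a threshold may be tiny compared with a seller's marginals. The proof below serves such sellers separately.

*Proof of Theorem 1.* For a buyer $i$ and a seller $j$ in her group $N_r$, let

$$b_{ij}=\sum_{Q\in\mathcal Q:\,r\in Q}c_r(\{j\}\cup N_{Q-r}).$$

By (R1) and (R2), every marginal of $j$ for buyer $i$ is at most $b_{ij}$. The best of the sets $\{j\}\cup N_{Q-r}$ gives $j$ a share of at least $b_{ij}/(Km)$, because $j$ arrives last with probability at least $1/m$.

Put $W=Km^2$, and call $j$ *easy* if $\sum_ib_{ij}\ge W\tau_j$. Let $\mathbf x^{\rm easy}$ pick a uniform seller $j$ and give each buyer her best such set for $j$. This pays every easy seller at least her threshold.

Let $A$ be the set of remaining sellers. If $A$ is empty, put $\mathbf x^{\rm hard}=\mathbf x^{\rm easy}$. Otherwise let $\gamma=1/(6\eta)$. We use the following guarantee of multiplicative weights [3]. Over $O(W^2\gamma^{-2}\log(2m))$ rounds, the method chooses distributions $\rho$ on $A$ and receives arbitrary gain vectors $y\in[0,W]^A$. At the end, the average of each coordinate $y_j$ is at least the average of $\langle\rho,y\rangle$ minus $\gamma$.

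In each round, set $w_j=\rho_j/\tau_j$. For every buyer and candidate, estimate the vector $(\mathbb E\varphi^i_j/\tau_j)_{j\in A}$ by sampling sets and arrival orders. Each sampled coordinate lies in $[0,b_{ij}/\tau_j]\subseteq[0,W]$. By Hoeffding's inequality, polynomially many samples make all estimates in all rounds accurate to $\gamma/n$, with probability at least $1-\beta$.

For each buyer, select the candidate whose estimate has the largest inner product with $\rho$. Let $y\in[0,W]^A$ be the sum of the selected estimates. Since $\sum_{j\in A}w_j\tau_j=1$, Lemma 7 gives $\langle\rho,y\rangle\ge1/\eta-\gamma$.

Let $\mathbf x^{\rm hard}$ be the uniform mixture of the allocations selected in the rounds. We lose $\gamma$ in regret and another $\gamma$ in passing from estimates to true shares. Hence every $j\in A$ has

$$\mathrm{pay}_j(\mathbf x^{\rm hard})\ge(1/\eta-3\gamma)\,\tau_j=\tau_j/(2\eta).$$

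Finally, allocate all of $N$ with probability $1-\varepsilon$, and use $\mathbf x^{\rm easy}$ and $\mathbf x^{\rm hard}$ with probability $\varepsilon/2$ each. The output is a mixture of polynomially many lotteries, each of which is easy to sample. ∎

## 4 LOWER BOUNDS

Throughout this section, $m$ is sufficiently large and the parameters are as in Theorem 2. There is one buyer. Put

$$\xi=\exp(-m^{0.1}),\qquad F=2^{2m^{0.01}}.$$

We pad every construction to $m$ sellers by adding null sellers, with threshold zero, to the first group.

### 4.1 Hiding from Exact Shapley Queries

An exact share averages over all subsets, so it can reveal a set that value queries would miss. We prevent this by editing the potential.

**Lemma 8.** *Let $a^0$ be an accuracy and $a^R$ a random accuracy, both with values in $[0,F]$ and with the same fixed partition. Suppose that $\tau$ and $\omega\in[0,F]^N$ are fixed, and that:*

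1. *$\Pr[a^R(S)\ne a^0(S)]\le\xi$ for each fixed $S$;*
2. *$\tau$ is feasible for every $a^R$;*
3. *$\langle\omega,\varphi^0(S)\rangle\le D$ for every $S$, where $\varphi^0$ denotes shares under $a^0$.*

*Then an algorithm that achieves factor $\eta$ on the instances $a^R$ with $\exp(m^{0.05})$ value queries has*

$$\eta\ge\frac{\langle\omega,\tau\rangle}{D+1/m}.$$

*If all $a^R$ are complementary (or regular), the same bound holds for algorithms that may also make Shapley queries and achieve factor $\eta$ on the complementary (or regular) class.*

*Proof.* **Value queries.** Fix the algorithm's coins and run it on $a^0$, stopping at the query budget. By a union bound, the run on $a^R$ is identical with probability $1-o(1)$. So we may assume that it outputs an allocation $\mathbf x^0$ that is independent of $R$.

Each share is an average of differences of two values, so $\mathbb E|\varphi^R_j(S)-\varphi^0_j(S)|\le2F\xi$. By Markov's inequality, with probability $1-o(1)$,

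$$\langle\omega,\mathrm{pay}^R(\mathbf x^0)\rangle\le D+\frac1{2m}.\tag{5}$$

If $\eta$ is smaller than claimed, the success probability averaged over $R$ is $o(1)$, a contradiction.

**Shapley queries.** Let $P^0$ and $P^R$ be the potentials, and let $\delta=\sqrt\xi$. Define

$$\tilde P(S)=\begin{cases}P^0(S)&\text{if }|P^R(S)-P^0(S)|\le\delta,\\P^R(S)&\text{otherwise.}\end{cases}$$

Let $\tilde a$ be the set function with potential $\tilde P$, given by (3). Then $e=\tilde a-a^R$ satisfies $|e|\le2m\delta$ and $e(\emptyset)=0$.

To restore the class conditions, write $s_r=|S\cap N_r|$ and define

$$\iota(S)=3m|S|-\sum_rs_r^2+\sum_{r<r'}s_rs_{r'}.$$

Its marginals are at least 1, and its second differences within a group equal $-2$. Adding a seller raises its contribution $c_r$ by at least 1, unless the resulting set misses $N_r$. In that exceptional case, $c_r$ vanishes on both sets for every set function.

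Each of these inequalities involves at most four function values. So with $\lambda=8m\delta$, the function $e+\lambda\iota$ is a complementary accuracy. Hence

$$\hat a^R=\tilde a+\lambda\iota=a^R+(e+\lambda\iota)$$

lies in the same class as $a^R$. Its shares are at least those of $a^R$, so $\tau$ remains feasible.

Compare $\hat a^R$ with $\hat a^0=a^0+\lambda\iota$. By (2) and (3), both kinds of query at $S$ have the same answers on these two functions, unless $|P^R-P^0|>\delta$ at $S$ or at some $S-j$. Since $\mathbb E|P^R(T)-P^0(T)|\le H_mF\xi$ for every $T$, this has probability at most $(m+1)H_mF\sqrt\xi$.

The runs on $\hat a^R$ and $\hat a^0$ therefore coincide with probability $1-o(1)$. Inequality (5) applies to the output of the run on $\hat a^0$. Passing from $a^R$ to $\hat a^R$ adds at most $F\cdot(e+\lambda\iota)(N)\le1/(2m)$ to its left side. We conclude as before. ∎

### 4.2 A Gadget with Two Logarithms

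Let $J=0.1\ln m$, and let $n_0\in[\sqrt m,2\sqrt m]$ be a multiple of $12k$. The gadget has layers $G_1,\dots,G_{L+1}$ of sizes $n_1,\dots,n_{L+1}$. Of the following two options, take the one with the larger $L$:

- $L=\lfloor\frac14\log_2m\rfloor$ and $n_l=2^ln_0$;
- $L=\lfloor\log_2\Delta\rfloor$ and $n_l=n_0$.

Then $L=\Omega(\log(m\Delta))$ and $L\le m^{0.01}$. The gadget has at most $8m^{3/4}$ sellers, so $k$ copies fit in the market.

Put $w_l=2^{-l}$ for $l\le L$, and $w_{L+1}=0$. Let $I_l=(2^{l-1}J,\,2^lJ]$. Let $I$ be the union of these $L+1$ intervals, and let $Z$ be its length. Write $y_l(T)=|T\cap G_l|/n_l$. For $h\in I$, define two additive loads:

$$u_h(T)=\sum_{l:\,h\le2^lJ}e^{J-w_lh}\,y_l(T),\qquad\bar u_h(T)=\tfrac32\,y_l(T)\quad\text{for }h\in I_l.$$

Split each layer uniformly at random into three equal colour classes. Let $R_c$ be the set of all sellers of colour $c$. Define

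$$g^0(T)=\frac1Z\int_I\min\{1,\ \bar u_h(T)+u_h(T)\}\,dh,$$

$$g^R(T)=\frac1Z\int_I\min\Big\{1,\ \bar u_h(T)+\sum_{c=1}^3\min\{\tfrac12,u_h(T\cap R_c)\}\Big\}\,dh.$$

Both functions are monotone and submodular, take values in $[0,1]$, and vanish on the empty set. For $j\in G_l$, set

$$\omega_j=Zw_l,\qquad d_j=\frac{3|I_l|}{2Zn_l}.$$

The $d_j$ are all equal under the first option, and within a factor $2^L\le\Delta$ under the second. Also $\omega_j\le F$, and

$$\langle\omega,d\rangle=\tfrac32\sum_{l\le L}w_l|I_l|=\tfrac34LJ.\tag{6}$$

**Lemma 9.**

(a) *For each fixed $T$, $\Pr[g^R(T)\ne g^0(T)]\le\xi/(2k)$.*

(b) *$g^R(R_c)=1$, and inside $R_c$ every marginal of seller $j$ is at least $d_j$.*

(c) *For every $T$,*

$$\Lambda(T):=\sum_{j\in T}\omega_j\big(g^0(T)-g^0(T-j)\big)\le5\big(1-g^0(T)\big)+\frac1k.$$

By (6) and (b), the weighted marginals of the three hidden sets total $\Omega(LJ)$. By (c), every set has weighted marginals $O(1)$ under $g^0$.

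*Proof.* (a) By Hoeffding's inequality for sampling without replacement [9],

$$|y_l(T\cap R_c)-y_l(T)/3|\le m^{-0.2}\quad\text{for all }l,c,$$

except with probability $6(L+1)\xi^2\le\xi/(2k)$. In that event, for every $h$, each load $u_h(T\cap R_c)$ is within $(L+1)e^Jm^{-0.2}\le1/8$ of $u_h(T)/3$. If none of the three loads exceeds $1/2$, the integrands agree. If one does, the other two exceed $1/4$, and both integrands equal 1.

(b) We have $\bar u_h(R_c)=1/2$ and $u_h(R_c)\ge e^J/3\ge1/2$. So $g^R(R_c)=1$, and the outer truncation has no effect on subsets of $R_c$. A seller in $G_l$ raises $\bar u_h$ by $3/(2n_l)$ throughout $I_l$, which gives the bound $d_j$.

(c) Let $\alpha_j(h)$ be the contribution of $j\in G_l$ to $u_h$. For $h\le2^lJ$ it is at least $1/n_l$. Hence $j$ contributes at most $\frac52\alpha_j(h)$ to $u_h+\bar u_h$. This is at most $\sigma:=\frac52m^{-0.4}$. Deleting $j$ can thus change the integrand only where $u_h(T)<1+\sigma$.

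The loads were chosen so that

$$\sum_l\sum_{j\in T\cap G_l}w_l\,\alpha_j(h)=-\frac{d}{dh}u_h(T),$$

except at finitely many points, where $u_h(T)$ can only jump down. The function $h\mapsto u_h(T)$ is nonincreasing, and on $I_{L+1}$ it equals the constant $u^*=e^Jy_{L+1}(T)$. Therefore

$$\Lambda(T)\le\frac52\int_I\Big(-\frac{d}{dh}u_h(T)\Big)\mathbf 1[u_h(T)<1+\sigma]\,dh\le\frac52\max\{0,\,1+\sigma-u^*\}.$$

If $u^*\ge1+\sigma$, we are done. Otherwise $u^*\le2$, so $\bar u_h(T)\le3m^{-0.1}$ on $I_{L+1}$. This interval is at least half of $I$, which gives

$$1-g^0(T)\ge\tfrac12\big(1-u^*-3m^{-0.1}\big).$$

Hence $\Lambda(T)\le5(1-g^0(T))+\frac52(\sigma+3m^{-0.1})$. The last term is at most $1/k$. ∎

### 4.3 Complementary Features

*Proof of Theorem 2, part 1.* Let $p,b\ge1$ with $p+b\le k$. Take $p$ independent gadgets as groups $N_1,\dots,N_p$. Take a set $B$ of $b$ further sellers, each forming a group of her own. Define

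$$a^R(S)=\mathbf 1[B\subseteq S]\prod_{r=1}^pg_r^R(S\cap N_r),\tag{7}$$

and define $a^0$ in the same way from $g^0$. When $p+b=k$, Proposition 4(c) shows that $a^R$ is complementary. Sellers outside the gadgets have $\omega_j=\tau_j=0$. Lemma 9(a) gives condition 1 of Lemma 8.

For condition 2, let $S^c$ consist of $B$ and all sellers of colour $c$. Fix a seller $j$ of that colour, and condition on her arriving at time $t$. All of $B$ has arrived with probability $t^b$. Independently, each other gadget has expected value at least $t\,g^R(R_c)=t$. By Lemma 9(b),

$$\varphi^R_j(S^c)\ge d_j\int_0^1t^{b+p-1}\,dt=\frac{d_j}{b+p}.$$

A uniformly random colour therefore meets the thresholds $\tau_j=d_j/(3(b+p))$. By (6), $\langle\omega,\tau\rangle=pLJ/(4(b+p))$.

For condition 3, fix $T$ and write $\theta_r=g^0(T\cap N_r)$. Lemma 9(c) gives

$$\sum_r\Lambda(T\cap N_r)\prod_{r'\ne r}\theta_{r'}\le5\sum_r(1-\theta_r)\prod_{r'\ne r}\theta_{r'}+\frac pk\le6.$$

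The last step holds because the middle sum is the probability that exactly one of $p$ independent trials fails. By (2), for every $S$,

$$\langle\omega,\varphi^0(S)\rangle\le6\int_0^1\Pr[B\subseteq S_t]\,\frac{dt}t\le\frac6b.\tag{8}$$

Lemma 8 now yields

$$\eta\ge\frac{pb}{28(p+b)}\,LJ.\tag{9}$$

Taking $p=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$ gives $\eta\ge kLJ/168$. ∎

The accuracies (7) are superadditive, since at most one of two disjoint sets contains $B$. They also satisfy $a^R(S^c)=a^R(N)$. So in these instances the thresholds can be met at no loss of revenue, although no algorithm within the query budget finds out how.

### 4.4 Regular Features

*Proof of Theorem 2, part 2.* For $k=2$ this follows from part 1, so let $k\ge3$. Let $N_1$ be a gadget and $N_2=\{z\}$. Each group $N_r$ with $r\ge3$ has $n_0$ sellers and a uniformly random hidden subset $X_r$ of size $n_0/(4k)$. For $T\subseteq N_r$, write $y(T)=|T|/n_0$, and define the monotone submodular functions

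$$s_r^+(T)=\min\{1,\,8k\,y(T)\},$$

$$s_r^-(T)=\min\big\{1,\ 8k\,y(T\setminus X_r)+\min\{1/k,\,8k\,y(T\cap X_r)\}\big\}.$$

For $Q\subseteq\{3,\dots,k\}$, let $s_r^Q=s_r^+$ if $r\in Q$, and $s_r^Q=s_r^-$ otherwise. Evaluating each function on its own group's part of $S$, set

$$a^R(S)=\mathbf 1[z\in S]\sum_Q\Big(\sum_{r\ge3}s_r^Q+g^R\prod_{r\in Q}s_r^Q\prod_{r\ge3,\ r\notin Q}(1-s_r^Q)\Big).$$

Each summand is multilinear and nondecreasing in $(g^R,\mathbf 1[z\in S],s_3^Q,\dots,s_k^Q)$, and vanishes at the origin. By Proposition 4(a) and closure under sums, $a^R$ is regular. Its values are at most $4^k\le F$.

Only gadget sellers have nonzero weights and thresholds. Their marginals are those of $g^R$, multiplied by

$$\mathbf 1[z\in S]\prod_{r\ge3}\big(1+s_r^+-s_r^-\big).\tag{10}$$

Obtain $a^0$ by replacing $g^R$ with $g^0$ and each $s_r^-$ with $s_r^+$. Then (10) becomes $\mathbf 1[z\in S]$. So (8), with $p=b=1$, gives condition 3 of Lemma 8 with $D=6$.

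For condition 1, fix $T\subseteq N_r$. Except with probability $2\xi^2$,

$$\Big|y(T\cap X_r)-\frac{y(T)}{4k}\Big|\le m^{-0.2}\le\frac1{16k^2}.$$

If $y(T\cap X_r)\le1/(8k^2)$, then $s_r^-(T)=s_r^+(T)$. Otherwise $y(T)>1/(4k)$, and so

$$y(T\setminus X_r)>\frac1{4k}-\frac1{8k^2}\ge\frac1{8k}.$$

Both functions then equal 1. A union bound and Lemma 9(a) give condition 1.

For condition 2, allocate $R_c\cup\{z\}\cup X_3\cup\dots\cup X_k$ for a uniformly random colour $c$. On subsets of $X_r$ we have $s_r^-\le1/k$, and $s_r^+=1$ once half of $X_r$ has arrived. At each time $t\ge3/4$, half of every $X_r$ has arrived with probability at least $1/2$, by Hoeffding's inequality. Independently, $z$ has arrived with probability at least $3/4$. When both events hold, (10) is at least $(2-1/k)^{k-2}\ge2^{k-3}$.

A seller $j$ of colour $c$ thus receives at least $\frac14\cdot\frac12\cdot\frac34\cdot2^{k-3}d_j$. So the thresholds $\tau_j=2^kd_j/256$ are feasible. Lemma 8 and (6) give $\eta=\Omega(2^kLJ)$. ∎

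## 5 WHEN THE SECOND LOGARITHM IS NEEDED

*Proof of Theorem 3.* Suppose that no feature is dependent. Sellers in a group with $v(\{r\})=0$ then have zero marginals. We may assume that $v$ is not identically zero, and let $C$ be the largest ratio $v([k])/v(\{r\})$ over the other groups.

Let $U\subseteq N_r$ lie in one of these other groups. In a term (1), each marginal of a seller in $U$ is at most $v([k])$ times her marginal for $g_r$. Along any arrival order, the $g_r$-marginals of $U$ sum to at most $g_r(U)$, by submodularity. The term itself has value $v(\{r\})g_r(U)$ at $U$. Hence

$$\sum_{j\in U}\varphi_j(S)\le C\,a(U)\quad\text{for every }S.$$

For $U=A_\ell\cap N_r$, the candidate with $Q=\{r\}$ and $s=|U|$ pays $U$ exactly $a(U)$. So (4) holds with $kC$ in place of $KH_m$. The rest of the proof of Theorem 1 applies with $\eta=kC(1+\ln(m\Delta))$.

Now suppose that feature $r$ is dependent. The upper bound follows from Theorem 1 and Proposition 4(a). For the lower bound, choose an inclusion-minimal $Q$ with $v(Q\cup\{r\})>v(Q)$. It is nonempty, and we scale $v$ so that this difference is 1.

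Let $N_r$ be a gadget. For each $q\in Q$, let $N_q$ be a single seller, with $g_q$ her indicator, and let $B$ be the set of these sellers. Leave the other groups empty. By the minimality of $Q$, the gadget sellers have exactly the same marginals in (1) as in (7), with $p=1$ and $b=|Q|$. The value-query part of Lemma 8 gives (9), so $\eta=\Omega(LJ)$. ∎

**Neither condition can be dropped.** Take two groups, $\{z\}$ and $N-z$. Let $X\subseteq N-z$ be a uniformly random set of size $\lfloor(m-1)/2\rfloor$, and put

$$a(S)=3m|S-z|-|S-z|^2-\mathbf 1[S=X].$$

This accuracy is monotone and satisfies (R1). The marginal of $z$ is 1 at $X$ and 0 elsewhere, so the single threshold $\tau_z=1/m$ is feasible.

An algorithm making $2^{m/4}$ value queries misses $X$ with probability $1-o(1)$. Any lottery chosen independently of $X$ pays $z$ at most $1/\binom{m-1}{|X|}$ in expectation over $X$. Without (R2), such an algorithm therefore has factor $2^{\Omega(m)}$. The same example with all sellers in one group satisfies (R2), so (R1) cannot be dropped either.

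## 6 SUMMARY AND FUTURE DIRECTIONS

Fair revenue distribution remains approximable when datasets differ by features, under conditions (R1) and (R2). For $k\ge2$ complementary features, in the parameter range of Theorem 2, the optimal factor is $\Theta(k\log m\log(m\Delta))$. Rationing a set of sellers while supplying its partners attains this factor, and exact Shapley queries do not improve it.

Three questions remain. For regular accuracies, our bounds differ by a factor of order $k$. Our lower bounds concern oracle access to whole classes, so explicit models such as Gaussian regression may admit better algorithms. Finally, we assumed that the feature groups are known, and it would be useful to recover a valid partition from value queries.

## REFERENCES

[1] Anish Agarwal, Munther Dahleh, and Tuhin Sarkar. 2019. A Marketplace for Data: An Algorithmic Solution. In *EC*. 701–726.

[2] Hannaneh Akrami and Bhaskar Ray Chaudhury. 2026. The Complexity of Fair and Stable Data Exchange. arXiv:2611.27438.

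[3] Sanjeev Arora, Elad Hazan, and Satyen Kale. 2012. The Multiplicative Weights Update Method: A Meta-Algorithm and Applications. *Theory of Computing* 8, 121–164.

[4] Maria-Florina Balcan, Avrim Blum, and Yishay Mansour. 2008. Item Pricing for Revenue Maximization. In *EC*.

[5] Maria-Florina Balcan and Nicholas J. A. Harvey. 2011. Learning Submodular Functions. In *STOC*.

[6] Aditya Bhaskara, Sreenivas Gollapudi, Sungjin Im, Kostas Kollias, Kamesh Munagala, and Govind S. Sankar. 2024. Data Exchange Markets via Utility Balancing. In *WWW*. 57–65.

[7] Uriel Feige, Vahab S. Mirrokni, and Jan Vondrák. 2011. Maximizing Non-monotone Submodular Functions. *SIAM Journal on Computing* 40, 4, 1133–1153.

[8] Sergiu Hart and Andreu Mas-Colell. 1989. Potential, Value, and Consistency. *Econometrica* 57, 3, 589–614.

[9] Wassily Hoeffding. 1963. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association* 58, 301, 13–30.

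[10] Nathan Joe Joseph, Jiaxin Song, and Bhaskar Ray Chaudhury. 2026. Fair Revenue Distribution in Data Markets: Extended Abstract. In *AAMAS*.

[11] Pooja Kulkarni, Parnian Shahkar, and Ruta Mehta. 2026. How to Price Data: A Market Equilibrium Based Approach. arXiv:2612.38478.

[12] Xuan Luo, Jian Pei, Zicun Cong, and Cheng Xu. 2022. On Shapley Value in Data Assemblage Under Independent Utility. *Proceedings of the VLDB Endowment* 15.

[13] Guillermo Owen. 1972. Multilinear Extensions of Games. *Management Science* 18, 5, 64–79.

[14] Pierre Pinson, Liyang Han, and Jalal Kazempour. 2021. Regression Markets and Application to Energy Forecasting. arXiv:2110.03633.

[15] Serge A. Plotkin, David B. Shmoys, and Éva Tardos. 1995. Fast Approximation Algorithms for Fractional Packing and Covering Problems. *Mathematics of Operations Research* 20, 2, 257–301.

[16] Tim Roughgarden and Mukund Sundararajan. 2009. Quantifying Inefficiency in Cost-Sharing Mechanisms. *Journal of the ACM* 56, 4.

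[17] Ning Sun and Zaifu Yang. 2006. Equilibria and Indivisibilities: Gross Substitutes and Complements. *Econometrica* 74, 5, 1385–1402.

[18] Zoya Svitkina and Lisa Fleischer. 2011. Submodular Approximation: Sampling-Based Algorithms and Lower Bounds. *SIAM Journal on Computing* 40, 6, 1715–1737.
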